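# Sharp Limits for Filtering a Lévy Angular Velocity from Observations on Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rotation of $\mathbb R^n$, $n\ge3$, is driven by an unknown angular velocity and by isotropic noise of level $\sigma$, and $k<n$ of its columns are recorded continuously. This paper determines how accurately the whole velocity can be recovered as $\sigma\to0$, for fixed dimensions, horizon and confidence level. For an isotropic $\alpha$-stable velocity, $0<\alpha<2$, the best error has exact order $\sigma^\gamma$, where
$$\gamma=\frac{2}{2+\alpha}\max\Big\{\rho^{m-1},\frac{\alpha\rho}{2+\alpha}\Big\},\qquad \rho=\frac{2-\alpha}{2+\alpha},\qquad m=\Big\lceil\frac{n-1}{k}\Big\rceil .$$
The exponent first decays geometrically in $m$ and then saturates, because the size of the visible jumps depends on the hidden components. For a general isotropic Lévy velocity and $k\le n-2$, the error tends to zero if and only if the velocity has no Brownian part.

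## I. Introduction

When some attitude sensors of a rigid body fail, only a few columns of its rotation matrix remain available, and the observation lies on a Stiefel manifold. Boulanger, Said, Le Bihan and Manton [1], using the anti-development as in [2], obtained the optimal filter for the angular velocity in this situation. At each instant the vertical part of the velocity has no effect on the observation. They point out that the vertical space moves, so that all components may still be estimated, and they support this by simulations with a stair function and with a Brownian motion. They do not determine the attainable accuracy.

We determine its order for small noise when the velocity is an isotropic stable process. These processes range from nearly piecewise constant ($\alpha$ near $0$) to nearly Brownian ($\alpha$ near $2$). The lower bound applies to every function of the observed path, and hence to every interpolation scheme and particle filter. We also show that the two test signals of [1] behave differently when $k\le n-2$. An isotropic compound Poisson stair function is recovered with vanishing error, whereas a Brownian velocity leaves an error that no reduction of the noise removes.

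Deterministic observers based on one measured direction are given in [3], and Cramér–Rao bounds for the attitude under a known velocity in [4]. The question of whether a filter becomes exact as the noise vanishes goes back to [5] for linear systems and is studied in [6] for diffusions. Picard [7] used the quadratic variation of a nearly observed component to learn about hidden ones, and our second estimator is a jump analogue of that idea. It is also known that the drift of a symmetric stable process can be estimated on a fixed interval from noiseless samples [8]. We borrow Bismut's perturbation of jump sizes [9], robust regression [10], and cosine statistics for the scale of a jump process [11]. To our knowledge, the exponent $\gamma$ and its change of regime are new.

Section II describes the geometry, and Section III states the model and the main theorem. Section IV proves the lower bound, and Section V constructs estimators that attain it. Section VI treats general isotropic Lévy velocities.

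## II. Geometry of the hidden components

Let $n\ge3$ and $1\le k\le n-1$. Equip $\mathfrak g=\mathfrak{so}(n)$ with $\langle x,y\rangle=\frac12\operatorname{tr}(x^Ty)$ and the norm $|\cdot|$. Let $V_{n,k}=\{P\in\mathbb R^{n\times k}:P^TP=I_k\}$, let $E$ consist of the first $k$ columns of $I_n$, and put $m=\lceil (n-1)/k\rceil$.

For $(x,P)\in\mathfrak g\times V_{n,k}$, let $\mathcal K_j$ be the span of the columns of $P,xP,\dots,x^{j-1}P$. Call the pair *regular* if $\dim\mathcal K_j=jk$ for $j<m$ and $\dim\mathcal K_m\ge n-1$. Regular pairs form an open set. The pair $(x,E)$ is regular when $xe_i=e_{i+k}-e_{i-k}$, with out-of-range terms omitted. Since minors are polynomials, it is regular for almost every $x$.

Let $\pi_j$ be the orthogonal projector onto $\mathcal K_j^\perp$, and define orthogonal projectors of $\mathfrak g$ by
$$Q_jD=D-\pi_jD\pi_j,\qquad F_j=Q_j-Q_{j-1}.$$
On the regular set they are smooth, and $0=Q_0\le Q_1\le\dots\le Q_m=I$. We have $F_m\ne0$ because $(m-1)k\le n-2$. The horizontal projector $Q_1$ depends only on $P$, and $(D-Q_1D)P=0$.

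Along the motion $\dot P=xP$ with $x$ fixed, $\dot\pi_j=[x,\pi_j]$. Since $x\mathcal K_j\subset\mathcal K_{j+1}$, we have $\dot\pi_j\pi_{j+1}=(I-\pi_j)x\pi_{j+1}=0$, and so $\dot Q_j=\dot Q_jQ_{j+1}$. For fixed $D$ and $j<m$, it follows that on compact regular sets
$$\frac{d}{dt}|Q_jD|^2\le C\,|Q_jD|\,|Q_{j+1}D|.\tag{1}$$

At $P=E$, write
$$y=\begin{pmatrix}u&-h^T\\ h&v\end{pmatrix},\qquad X_j(y)=v^{j-1}h,$$
with $u$ of size $k\times k$. Let $H$ be the horizontal projector at $E$, which sets $v$ to zero. The vector field $[y,Hy]$ has flow $\phi_t(u,h,v)=(u,e^{tv}h,v)$, along which $\dot X_j=X_{j+1}$.

Suppose $m\ge2$ and $(y,E)$ is regular. Then $[X_1,\dots,X_{m-1}]$ has rank at least $n-k-1$, so $v$ is the only skew-symmetric solution of
$$vX_j=X_{j+1},\qquad 1\le j<m.\tag{2}$$
The least squares solution of (2) is a locally Lipschitz function of $X_1,\dots,X_m$ near such values.

Identify $a\in\mathbb R^{(n-k)\times k}$ with $(0,a,0)\in\mathfrak g$, and put $X^a_j=\operatorname{tr}(a^TX_j)$. Then $\nabla X_1^a=a$, and
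$$S_a(y)^2:=|\nabla X_2^a(y)|^2=-\operatorname{tr}(v^2aa^T)+|ah^T-ha^T|^2.\tag{3}$$
At $h=0$ we have $\nabla X_j^a=(v^T)^{j-1}a$. These vectors are independent for $j\le n-k$ when $a=e_1e_1^T$ and $v$ is tridiagonal with nonzero subdiagonal entries. As $m-1\le n-k$, the Gram determinant of $\nabla X^a_1,\dots,\nabla X^a_{m-1}$ is a nonzero polynomial in $(a,y)$.

We can therefore fix a finite set $\mathcal A$ of unit vectors $a$, each making this determinant a nonzero polynomial in $y$, such that the $a$ span $\mathbb R^{(n-k)\times k}$ and the $aa^T$ span the symmetric matrices. Call $y$ *generic* if $(y,E)$ is regular and none of these determinants vanishes. Generic points form an open set of full measure.

## III. Filtering a Lévy angular velocity

### A. Observation model

We use the observation equation of [1], with a Lévy velocity:
$$x_t=x_0+L_t,\qquad dP_t=(x_t\,dt+\sigma\circ dw_t)P_t,\qquad P_0=E.\tag{4}$$
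Here $w$ is a standard Brownian motion in $\mathfrak g$, $L$ is a Lévy process, and $x_0,L,w$ are independent. The laws of $x_0$ and $L$ are *isotropic*, meaning invariant under all linear isometries of $\mathfrak g$. For example, $x_0$ may be zero or standard Gaussian. These laws and $\sigma$ are known.

Fix $T>0$. Stable laws have no variance, so we measure accuracy by quantiles. For $0<\eta<1$, let
$$\mathcal E_\sigma(\eta)=\inf\big\{r:\ \mathbb P(|\hat x-x_T|>r)\le\eta\ \text{ for some measurable function }\hat x\text{ of }(P_t)_{t\le T}\big\}.$$

### B. The model seen from the horizontal lift

Define $R_t\in SO(n)$, $z_t$ and $y_t$ by $R_0=I$, $z_0=0$ and
$$dR=R\circ dz,\qquad dz=H\big(R^T(x\,dt+\sigma\circ dw)R\big),\qquad y=R^TxR .$$
Thus $R$ is the horizontal lift of [1], and $z$ is the anti-development expressed in the frame $R$.

**Proposition 1.** *The processes $R$ and $z$ are adapted to the observation, $P=RE$, and*
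$$dz=Hy\,dt+\sigma\,d\beta,\qquad dy=[y,Hy]\,dt+\sigma[y,\circ\, d\beta]+d\tilde L.\tag{5}$$
*Here $\beta$ is a standard Brownian motion in $H\mathfrak g$, and $\tilde L$ has the law of $L$ and is independent of $\beta$. For each $t$, $y_t$ has the law of $x_t$.*

*Proof.* For $D\in\mathfrak g$ we have $(HD)E=DE$, so $RE$ solves (4). Also $HD$ is a linear function of $DE$, so $dz$ is a linear function of $R^T\circ dP$. Hence $(R,z)$ solves an equation driven by $P$.

Put $\beta=H\int R^Tdw\,R$ and $\tilde L=\int R^TdL\,R$. The Stratonovich correction to $\beta$ is a multiple of $H\sum_i[f_i,Hf_i]$, which vanishes in an orthonormal eigenbasis $(f_i)$ of $H$. Conjugation is an isometry, so $(\beta,\tilde L)$ has the same deterministic characteristics as $(Hw,L)$, and thus the same law. The product rule gives (5).

For the last claim, let $\dot G=xG$ and $dB=\sigma(\circ\,d\hat w)B$, where $G_0=B_0=I$ and $\hat w=\int G^Tdw\,G$. Then $\hat w$ is a Brownian motion independent of $x$, and
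$$P_t=G_tB_tE.\tag{6}$$
The variable $G_t^Tx_tG_t=x_0+\int_0^tG^TdL\,G$ has the isotropic law of $x_t$, and so does its conjugate by the independent matrix $B_t$. Since $R_tE=G_tB_tE$, this conjugate and $y_t$ lie in the same orbit of the stabilizer of $E$. The law of $y_t$ is invariant under the stabilizer, as one sees by conjugating $(x,w)$. Two invariant laws with the same distribution of orbits coincide. ∎

### C. The optimal accuracy

**Theorem 1.** *Suppose $\mathbb Ee^{i\langle D,L_t\rangle}=e^{-t|D|^\alpha}$ with $0<\alpha<2$. Put*
$$\rho=\frac{2-\alpha}{2+\alpha},\qquad \gamma=\frac{2}{2+\alpha}\max\Big\{\rho^{m-1},\frac{\alpha\rho}{2+\alpha}\Big\}.$$
*For every $\eta\in(0,1)$ there are $c,C>0$ such that, for all sufficiently small $\sigma$,*
$$c\,\sigma^\gamma\le\mathcal E_\sigma(\eta)\le C\sigma^\gamma .$$
*The constants may depend on $n,k,\alpha,T,\eta$ and the law of $x_0$.*

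Some values of $\gamma$ follow. The case $m=1$ is full observation, and the sphere $V_{3,1}$ has $m=2$.

| | $m=1$ | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|---|
| $\alpha=2/3$ | $3/4$ | $3/8$ | $3/16$ | $3/32$ |
| $\alpha=1$ | $2/3$ | $2/9$ | $2/27$ | $2/27$ |
| $\alpha=3/2$ | $4/7$ | $4/49$ | $12/343$ | $12/343$ |

In particular, for $1\le\alpha<2$, a single column gives the same exponent as any number $k<(n-1)/2$ of columns.

The proof occupies Sections IV and V. It uses the scales
$$\epsilon_1=\sigma^{2/(2+\alpha)},\quad \epsilon_{j+1}=\epsilon_j^\rho,\quad \tau_j=\epsilon_j^\alpha,\quad \epsilon=\min\{\epsilon_m,\tau_2^{1/(2+\alpha)}\}=\sigma^\gamma,\quad\tau=\epsilon^\alpha .$$
They satisfy
$$\epsilon_1^2\tau_1=\sigma^2,\qquad \epsilon_{j+1}^2\tau_{j+1}=\epsilon_j^2/\tau_j,\qquad \epsilon^2\tau=\min\{\epsilon_m^2\tau_m,\tau_2\}.\tag{7}$$
Moreover $\epsilon_j/\epsilon_{j+1}\to0$ and $\epsilon\ge\epsilon_1$, with $\epsilon\ge\epsilon_2$ when $m\ge2$.

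The Lévy measure $\nu(d\xi)$ is a multiple of $|\xi|^{-\dim\mathfrak g-\alpha}d\xi$. Thus $\nu(|\xi|>r)\asymp r^{-\alpha}$ and $\int_{|\xi|\le r}|\xi|^2d\nu\asymp r^{2-\alpha}$. In Sections IV and V, $\sigma$ is small, constants do not depend on $\sigma$, and $O_P$ denotes boundedness in probability as $\sigma\to0$.

Two facts will be used repeatedly. First, by Proposition 1, the laws of $y_t$ for $t\in[T/2,T]$ are tight and have uniformly bounded densities. A compact set $\mathcal C$ of generic points can therefore be chosen so that $\mathbb P(y_t\notin\mathcal C)$ is as small as we wish, uniformly in such $t$ and in $\sigma$.

Second, if (5) starts at a point $y$ of a compact set, then
$$\mathbb P\Big(\sup_{t\le\ell}|y_t-\phi_t(y)|\ge r\Big)\le C\ell r^{-\alpha},\qquad \epsilon_1\le r\le1,\quad \ell\le1.\tag{8}$$
Indeed, a jump larger than $r$ occurs with probability $O(\ell r^{-\alpha})$. Up to the exit time, the remaining martingale has variance $O(\ell r^{2-\alpha}+\ell\sigma^2)$, and the Itô correction is $O(\ell\sigma^2)$. As $\sigma^2\le r^{2+\alpha}$, the inequalities of Doob and Gronwall give (8).

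## IV. Lower bound

### A. The cost of modifying the jumps

A drift added to a stable process can be detected from its path, so we perturb the velocity only at its jumps. We say that a process has *drift at most* $f$ if subtracting $\int f\,dt$ leaves a local supermartingale.

**Lemma 1.** *Let $L$ be the stable process and $W$ a standard Brownian motion, in a common filtration on $[0,\ell]$. Let $\theta>0$, and let $A_1,\dots,A_{m-1}$ be nonnegative càdlàg adapted processes starting at zero. Put $A_m=\theta\epsilon$. Let $b_t$ and $\Phi_t:\mathfrak g\to\mathfrak g$ be predictable, with $\Phi_t$ smooth and zero on $\{|\xi|\le\epsilon_1\}$. Assume:*

1. *For $j<m$, $A_j^2$ has drift at most $-cA_j^2/\tau_j+CA_jA_{j+1}+C\theta^2\epsilon_j^2/\tau$.*
2. *$|b_t|^2\le C\big(A_1(t-)^2/\sigma^2+\theta^2/\tau\big)$.*
3. *For a deterministic $\varphi$ with $0\le\varphi\le1/4$ and $\int\varphi^2d\nu\le C\theta^2/\tau$,*
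$$\frac{|\Phi_t(\xi)|}{|\xi|}+\|\nabla\Phi_t(\xi)\|\le\varphi(\xi)+C\sum_{j<m}\frac{A_j(t-)}{\epsilon_j}\mathbf 1_{\{\epsilon_j\le|\xi|\le4\epsilon_j\}}.$$

*Then there are a stopping time $\zeta'$ and an equivalent probability $\mathbb Q$, with*
$$\mathbb P(\zeta'\le\ell)\le C'\theta^2\ell/\tau,\qquad \|\mathbb Q-\mathbb P\|_{TV}\le C'\theta\sqrt{\ell/\tau},$$
*under which the pair*
$$L'_t=L_t+\sum_{s\le t\wedge\zeta'}\Phi_s(\Delta L_s),\qquad W'_t=W_t+\int_0^{t\wedge\zeta'}b_s\,ds$$
*has the law that $(L,W)$ has under $\mathbb P$.*

*Proof.* Put $I_j=A_j^2/(\epsilon_j^2\tau_j)$. By (7) and Young's inequality,
$$CA_jA_{j+1}/\epsilon_j^2\le \tfrac c2I_j+C'I_{j+1},\qquad I_m\le\theta^2/\tau .$$
For a large constant $\Lambda$, the process $V=\sum_{j<m}\Lambda^jA_j^2/\epsilon_j^2$ therefore has drift at most $-c'\sum_{j<m}I_j+C'\theta^2/\tau$. Let $\zeta'$ be the first time that $V\ge c_0$, for a small constant $c_0$. Since $V\ge0$, optional stopping gives
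$$c_0\,\mathbb P(\zeta'\le\ell)+\mathbb E\int_0^\ell\sum_{j\le m}I_j\,dt\le C'\theta^2\ell/\tau.\tag{9}$$

Set $\Phi$ and $b$ to zero after $\zeta'$. Then $b$ is bounded, and the left side of condition 3 is at most $1/2$ if $c_0$ is small. So $\xi\mapsto\xi+\Phi_t(\xi)$ is a diffeomorphism that fixes $\{|\xi|\le\epsilon_1\}$ pointwise. It sends $Z_t\nu$ to $\nu$, where
$$Z_t(\xi)=\Big(\frac{|\xi|}{|\xi+\Phi_t(\xi)|}\Big)^{\dim\mathfrak g+\alpha}\det\big(I+\nabla\Phi_t(\xi)\big).$$
This density is bounded above and away from zero, and equals $1$ outside a set of finite $\nu$-measure. Girsanov's theorem [12] gives an equivalent $\mathbb Q$ under which the jumps of $L$ have compensator $Z_t\,d\nu\,dt$ and $W'$ is Brownian. Then $(L',W')$ has the required characteristics, and
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathbb E\int_0^\ell\Big(\int(Z_t-1-\log Z_t)\,d\nu+\tfrac12|b_t|^2\Big)dt .$$
The inner integrand is at most a constant times the square of the left side of condition 3. Conditions 2 and 3 and (9) bound the divergence by $C'\theta^2\ell/\tau$. Pinsker's inequality concludes. ∎

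Fix smooth radial functions $\chi,g:\mathfrak g\to[0,1]$. The function $\chi$ is $0$ for $|\xi|\le1$ and $1$ for $|\xi|\ge2$. The function $g$ is supported in $1\le|\xi|\le4$ and equals $1$ for $2\le|\xi|\le3$. Write $\chi_2=\chi(\xi/\epsilon_2)$ and $g_j=g(\xi/\epsilon_j)$. The $g_j$ have disjoint supports.

### B. Different velocities with the same observation

We create a discrepancy $D$ of size $\epsilon$ in the range of $F_m$. The motion carries part of it towards the horizontal space, and jumps of size $\epsilon_j$ are used to erase the part $Q_jD$.

*Proof of the lower bound in Theorem 1.* Let $t_0=T-\Lambda\tau$, with $\Lambda$ a large constant, and let $\theta$ be a small constant. Condition on the past up to $t_0$, with $y_{t_0}\in\mathcal C$. Then $(x_{t_0},P_{t_0})$ lies in a compact regular set. Choose $r_0$ so that the closed $5r_0$-neighbourhood of this set is regular. Let $\zeta$ be the first time that $(x,P)$ is at distance at least $r_0$ from its value at $t_0$. Then $\mathbb P(\zeta\le T)\to0$ uniformly.

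*Construction.* Put $D_t=\sum_{t_0<s\le t}\Phi_s(\Delta L_s)$, with $\Phi$ defined recursively as follows. Projectors are evaluated at $(x_{t-},P_t)$, or at $(x_{t-}+\xi,P_t)$ when they carry a superscript $\xi$.

Let $t_1$ be the first jump time after $t_0$ with $g(\Delta L/\epsilon)>0$. For $t\le t_1$, put
$$\Phi_t(\xi)=\theta\epsilon\,g(\xi/\epsilon)F_m^\xi e,$$
where $e$ is a measurably chosen unit vector in the range of $F_m$. For $t>t_1$, writing $D=D_{t-}$, put
$$\Phi_t(\xi)=\Big(I-\sum_{j<m}g_jQ_j^\xi\Big)\Big((1-\chi_2)I+\chi_2\sum_{i\le m}F_i^\xi F_i\Big)D-D.\tag{10}$$
Multiply (10) by $1-\chi(\xi/2r_0)$, which affects only jumps that trigger $\zeta$. Put $b_t=-Q_1D_{t-}/\sigma$, and set $\Phi=0$ and $b=0$ after $\zeta$. Only finitely many jumps are modified, so the recursion is well defined. Both factors in (10) are contractions, so $|D|\le\theta\epsilon$.

Before $\zeta$ we have $(D+\sigma b)P=0$ for almost every $t$. Hence, for every integer $i$, the pair
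$$\Big(x+iD,\ w+i\int b\,dt\Big)\tag{11}$$
produces exactly the observation $P$ up to time $\zeta$.

*Verification of Lemma 1.* Take $A_j=|Q_j(x_t,P_t)D_t|\mathbf 1_{\{t<\zeta\}}$ for $j<m$. These processes vanish up to and including $t_1$. Afterwards we use
$$\Big|Q_j^\xi\sum_iF_i^\xi F_iD\Big|^2=\sum_{i\le j}|F_i^\xi F_iD|^2\le|Q_jD|^2.$$
The first factor in (10) commutes with $Q_j^\xi$, and annihilates its range when $g_j=1$. By convexity, a jump $\xi$ therefore changes $A_j^2$ by at most
$$(1-\chi_2)\langle D,(Q_j^\xi-Q_j)D\rangle-A_j^2\mathbf 1_{\{2\epsilon_j\le|\xi|\le3\epsilon_j\}}.$$
The first term vanishes for $j=1$. For $j\ge2$, its linear part is odd in $\xi$, so it contributes $O(|D|^2\epsilon_2^{2-\alpha})$ to the drift. The Brownian motion contributes $O(|D|^2\sigma^2)$ for every $j$. By (7), both contributions are at most
$$C\theta^2\epsilon^2\epsilon_j^2/\tau_2\le C\theta^2\epsilon_j^2/\tau .$$
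Together with (1), this proves condition 1. Condition 2 is immediate.

The maps $\sum_iF_i^\xi F_i-I$ and $Q_j^\xi-Q_j$ are smooth and vanish at $\xi=0$, and $Q_1^\xi=Q_1$. So condition 3 holds with
$$\varphi=C\theta\big(\epsilon\,\mathbf 1_{\{|\xi|\ge\epsilon_2\}}+\mathbf 1_{\{\epsilon\le|\xi|\le4\epsilon\}}\big),\qquad \int\varphi^2d\nu\le C\theta^2\Big(\frac{\epsilon^2}{\tau_2}+\frac1\tau\Big)\le \frac{C\theta^2}{\tau}.$$
By homogeneity, the lemma also applies to $(i\Phi,ib)$ with parameter $i\theta$, as long as $i\theta$ is small.

*The discrepancy survives.* We have $\mathbb P(t_1>T)=e^{-c\Lambda}$. On $\{t_1<\zeta\}$,
$$|F_m(x_{t_1},P_{t_1})D_{t_1}|=\theta\epsilon\,g(\Delta L_{t_1}/\epsilon)\,(1+O(\epsilon)),$$
and the law of the positive variable $g(\Delta L_{t_1}/\epsilon)$ does not depend on $\sigma$. A later jump with $|\xi|\le2r_0$ changes $F_mD$ by
$$(F_m^\xi-F_m)\big((1-\chi_2)D+\chi_2F_mD\big).$$
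This is $O(\epsilon|\xi|)$, and it is odd in $\xi$ up to $O(\epsilon|\xi|^2)$. Between $t_1$ and $\zeta$, the process $F_mD$ thus has drift $O(\epsilon)$ and variance rate $O(\epsilon^2)$. Over a time $\Lambda\tau\to0$ it changes by $o_P(\epsilon)$. Consequently there is $c_1=c_1(\Lambda,\theta)>0$ with
$$\mathbb P(|D_T|\le 2c_1\epsilon)\le2e^{-c\Lambda}+o(1).$$

*Conclusion.* Let an estimator satisfy $|\hat x-x_T|\le c_1\epsilon$ with conditional probability $p$. Fix an integer $J$. By Lemma 1 and (11), for $0\le i<J$,
$$\mathbb P(|\hat x-x_T-iD_T|\le c_1\epsilon)\ge p-CJ\theta\sqrt\Lambda-o(1).$$
These $J$ events are disjoint on $\{|D_T|>2c_1\epsilon\}$. Averaging over $i$ gives
$$p\le 1/J+2e^{-c\Lambda}+CJ\theta\sqrt\Lambda+o(1).$$
Choose $\mathcal C$, then $J$ and $\Lambda$, and then $\theta$, so that the unconditional probability of success is below $1-\eta$. This proves $\mathcal E_\sigma(\eta)\ge c_1\epsilon$. ∎

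## V. Estimators attaining the bound

Assume $m\ge2$ until Section V-D. Fix an integer $q\ge m$, independent of $\sigma$, with $\tau^q\le\sigma$. In this section, polynomials in time have degree at most $q$.

### A. Reduction to a linear chain

Given bounded deterministic functions $\Gamma_1,\dots,\Gamma_{m-1}$ with values in $\mathfrak g$, and a scalar Brownian motion $W$ independent of $L$, define the *chain noise* $N$ by
$$dN=N_1\,dt+\sigma\,dW,\qquad dN_j=N_{j+1}\,dt+\langle\Gamma_j(t),dL\rangle\quad(j<m),\qquad N_m=0,$$
with zero initial values. Its law is symmetric. By scaling, $\sup_{s\le t}|N_j(s)|=O_P(t^{1/\alpha})$ for $t\le1$. Moreover,
$$N(s+t)=N(s)+\sum_{j<m}N_j(s)\frac{t^j}{j!}+N^s(t),\tag{12}$$
where $N^s$ is the chain noise restarted from zero at time $s$.

**Lemma 2.** *Let $a\in\mathcal A$ and $\ell\le\tau$, and start (5) at a point $y$ of a compact generic set. Suppose $\Gamma_1=a$ and $|\Gamma_j(t)-\nabla X_j^a(\phi_t(y))|\le C\epsilon$ on $[0,\ell]$. Then the law of $z^a=\langle a,z\rangle$ on $[0,\ell]$ is within $C'\sqrt{\ell/\tau}$ in total variation of the law of $p+N$. Here $p$ is a deterministic polynomial with $p^{(j)}(0)=X_j^a(y)$ for $1\le j\le q$.*

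*Proof.* Let $p$ be the Taylor polynomial of $\int_0^tX_1^a(\phi_s(y))\,ds$, so that $|\dot p-X_1^a(\phi_t(y))|\le C\sigma$. Let $\zeta$ be the first time that $|y_t-\phi_t(y)|\ge\epsilon$. By (8), $\mathbb P(\zeta\le\ell)\le C\ell/\tau$. By genericity, there are bounded vectors $\Gamma_j^*(t)$ with $\langle\Gamma_i,\Gamma_j^*\rangle=\mathbf 1_{\{i=j\}}$.

Let $N'_j$ be the chain driven by $\tilde L+\sum\Phi(\Delta\tilde L)$, where $\Phi$ is defined recursively by
$$\begin{aligned}
\delta_j(t)&=X_j^a(y_t)-X_j^a(\phi_t(y))-N_j'(t),\\
e_j(\xi)&=X_j^a(y_{t-}+\xi)-X_j^a(y_{t-})-\langle\Gamma_j(t),\xi\rangle,\\
\Phi_t(\xi)&=\big(1-\chi(\xi/2\epsilon)\big)\sum_{j<m}\big(\chi_2\,e_j(\xi)+g_j\,\delta_j(t-)\big)\Gamma_j^*(t).
\end{aligned}$$
Put $b_t=\big(\delta_1(t-)+X_1^a(\phi_t(y))-\dot p(t)\big)/\sigma$, and set $\Phi=0$ and $b=0$ after $\zeta$. Before $\zeta$,
$$z^a=p+\int N_1'\,dt+\sigma\Big(\langle a,\beta\rangle+\int b\,dt\Big).$$
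It therefore suffices to check Lemma 1 with $\theta=1$ and $A_j=|\delta_j|\mathbf 1_{\{t<\zeta\}}$ for $j<m$.

Condition 2 is clear. We have $e_1=0$, $e_j(0)=0$, and $|\nabla e_j|\le C\epsilon$ for $|\xi|\le4\epsilon$. This gives condition 3 with $\varphi=C\epsilon\mathbf 1_{\{|\xi|\ge\epsilon_2\}}$.

For condition 1, a jump with $|\xi|\le2\epsilon$ replaces $\delta_j$ by $(1-g_j)\delta_j+(1-\chi_2)e_j$. A larger jump triggers $\zeta$. In either case $A_j$ becomes zero when $2\epsilon_j\le|\xi|\le3\epsilon_j$. The even part of $e_j$ is $O(|\xi|^2)$, and $|\delta_m|\le C\epsilon$ before $\zeta$. Itô's formula therefore bounds the drift of $A_j^2$ by
$$-cA_j^2/\tau_j+CA_jA_{j+1}+C\sigma^2(A_j+1)+C\mathbf 1_{\{j\ge2\}}\epsilon_2^{2-\alpha}(A_j+\epsilon^2).$$
In the last two terms, the parts linear in $A_j$ are at most
$$CA_j\epsilon_j^2/\tau_j\le\tfrac c2A_j^2/\tau_j+C'\epsilon_j^2.$$
The remaining parts are $O(\epsilon_j^2/\tau)$ by (7). ∎

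### B. Estimation of successive drifts

Say that a functional $U$ of continuous paths has *order $j$* if $U(-f)=-U(f)$ and $U(f+p)=U(f)+p^{(j)}(0)$ for every polynomial $p$.

**Lemma 3.** *For fixed $\lambda\in(0,1]$ and $1\le j\le m$, there is a measurable functional $U_j$ of order $j$ that uses only the interval $[0,\lambda\tau_j]$ and satisfies $U_j(N)=O_P(\epsilon_j)$. It does not depend on the $\Gamma_i$, and the bound is uniform when they are uniformly bounded.*

*Proof.* Choose $\kappa_0,\dots,\kappa_q$ with $\sum_l\kappa_lp(l)=\dot p(0)$ for all polynomials. With $s=\lambda\tau_1/q$, the functional $U_1(f)=s^{-1}\sum_l\kappa_lf(ls)$ works, because $\sigma\tau_1^{-1/2}=\epsilon_1$.

Given $U_j$ for $\lambda=1$, put
$$\tilde U(f)=\tau_j^{-1}\sum_l\kappa_lU_j\big(f(l\tau_j+\cdot)\big).$$
This functional has order $j+1$ and uses an interval of length $s=(q+1)\tau_j$. By (12), $\tilde U(N)=O_P(\epsilon_j/\tau_j)$.

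Let $M=\lfloor\lambda\tau_{j+1}/s\rfloor$, which tends to infinity. For $0\le i<M$, put
$$Y_i=\frac{\tau_j}{\epsilon_j}\tilde U\big(f(is+\cdot)\big),\qquad \psi_i=\big(1,i/M,\dots,(i/M)^q\big)^T.$$
Let $\hat\vartheta$ minimize the strictly convex coercive function
$$\vartheta\mapsto M^{-1}\sum_i\log\cosh(Y_i-\psi_i^T\vartheta).$$
Define $U_{j+1}(f)$ as $\epsilon_j/\tau_j$ times the first coordinate of $\hat\vartheta$. By uniqueness of the minimizer, $U_{j+1}$ has order $j+1$.

For $f=N$, (12) gives $Y_i=Y_i^0+(\tau_j/\epsilon_j)N_{j+1}(is)$, where the $Y_i^0$ are independent, symmetric and uniformly tight. By (7), the maximum over $i$ of the second term is
$$O_P(\tau_j\epsilon_{j+1}/\epsilon_j)=O_P\big(\sqrt{\tau_j/\tau_{j+1}}\big)=O_P(M^{-1/2}).$$
Since $\tanh$ is odd, bounded and Lipschitz, the gradient at $\vartheta=0$ is $O_P(M^{-1/2})$.

With probability tending to one, the Hessian on the unit ball is at least $cM^{-1}\sum_i\mathbf 1_{\{|Y_i^0|\le C\}}\psi_i\psi_i^T$. For large $C$, the law of large numbers bounds this below by $c'I$, again with probability tending to one. Convexity gives $\hat\vartheta=O_P(M^{-1/2})$, that is, $U_{j+1}(N)=O_P(\epsilon_{j+1})$. ∎

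### C. Estimation of the jump scale

By (3), the size of the jumps of $X_2$ reveals $v^2$. The error of $U_2$ is as large as these jumps and depends on them. We cancel it by comparing two lags.

**Lemma 4.** *Suppose $\epsilon<\epsilon_m$, so that $m\ge3$ and $\tau_2=\epsilon^2\tau$. Fix $a\in\mathcal A$ and a compact generic set. There are a constant $\kappa>0$ and functionals $\Psi_1,\Psi_2$ with values in $[-1,1]$, depending only on increments over $[0,(2q+3)\tau_2]$, such that, uniformly over starting points $y$ in the set,*
$$\mathbb E\Psi_1(z^a)\ge\tfrac14,\qquad \mathbb E\Psi_2(z^a)=\Theta(y)\,\mathbb E\Psi_1(z^a)+O(\epsilon),\qquad \Theta(y)=e^{-\kappa S_a(y)^\alpha}.$$

*Proof.* Let $c_l=(-1)^l\binom{q+1}{l}$ for $0\le l\le q+1$. These coefficients annihilate polynomials. Put $C_l=\sum_{i>l}c_i$, which is nonzero for $l\le q$. Define
$$\Upsilon(f)=\frac1{\tau_2\epsilon_2}\sum_lc_l\,f\Big(\frac{l\tau_2}{q+1}\Big).$$
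Take $U_2$ from Lemma 3 with $\lambda=1$. For $r=1,2$, write $f_l=f(lr\tau_2+\cdot)$ and put
$$\Psi_r(f)=\operatorname{Re}\prod_{l=0}^{q+1}\mathbf 1_{\{|\Upsilon(f_l)|\le\Lambda\}}\exp\Big(\frac{\mathrm i\,c_lU_2(f_l)}{\Lambda\epsilon_2}\Big).$$
Adding a polynomial to $f$ does not change $\Psi_r$.

Apply Lemma 2 with the constant vectors $\Gamma_j=\nabla X^a_j(y)$, which is allowed because $\tau_2\le\epsilon$. It lets us replace $z^a$ by $N$ at a cost $O(\sqrt{\tau_2/\tau})=O(\epsilon)$. For $f=N$, the variables $\Upsilon(f_l)$ and $U_2(f_l)/\epsilon_2$ are tight. We may therefore fix $\Lambda$ so large that $\mathbb E\Psi_1(N)\ge1/2$.

By (12), $\Upsilon(f_l)=\Upsilon(N^{lr\tau_2})$ and $U_2(f_l)=N_2(lr\tau_2)+U_2(N^{lr\tau_2})$. Also
$$\sum_lc_lN_2(lr\tau_2)=\int\langle K_r(t),dL_t\rangle,\qquad K_r(t)=C_l\Gamma_2+O(\tau_2)\quad\text{for }lr\tau_2<t<(l+1)r\tau_2,$$
with $K_r$ deterministic. By independence of increments, the expectation of the product factorizes over the windows $[lr\tau_2,(lr+1)\tau_2]$ and, when $r=2$, the $q+1$ gaps between them. The gaps contribute the real factor $\Theta(y)+O(\tau_2)$, with $\kappa=\Lambda^{-\alpha}\sum_l|C_l|^\alpha$.

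If $K_r$ is replaced by $C_l\Gamma_2$ in the $l$th window, then by stationarity that window's factor no longer depends on $r$. Since $\sqrt{\tau_2}\le\epsilon$, it remains to show that this replacement costs $O(\sqrt{\tau_2})$.

Rescale time by $\tau_2$ and jumps by $\epsilon_2$, which gives a copy $\bar L$ of $L$. The cost is at most
$$\mathbb E\Big[\mathbf 1_{\{|\Upsilon|\le\Lambda\}}\min\Big\{2,\Big|\int_0^1\langle K(t),d\bar L_t\rangle\Big|\Big\}\Big]\tag{13}$$
for a deterministic $K$ with $|K|\le C\tau_2$. Here $\Upsilon$ is the sum of $\int_0^1\langle\mu(t),d\bar L_t\rangle$ and an independent Gaussian variable, where
$$\mu(t)=\sum_{j<m}\frac{\tau_2^{j-1}}{j!}\Gamma_j\sum_lc_l\Big(\frac l{q+1}-t\Big)_+^j .$$
On the interval $(\frac l{q+1},\frac{l+1}{q+1})$, the derivative of $\langle a,\mu\rangle$ is $-C_l+O(\tau_2)$, which is bounded away from zero. Hence $\int_0^1|\mu|^{-1/2}dt\le C$.

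The jumps of size at most $1$ contribute $O(\tau_2)$ to (13), by the Itô isometry. For the others we use Mecke's formula [13]: an expected sum over the points of a Poisson process equals the integral, against the intensity, of the expectation with that point added. Their contribution is at most
$$\int_0^1\!\int_{|\xi|>1}\min\{2,C\tau_2|\xi|\}\ \mathbb P\big(|\Upsilon+\langle\mu(t),\xi\rangle|\le\Lambda\big)\,\nu(d\xi)\,dt.$$
Given $\Upsilon$, the condition confines $\xi$ to a slab of width $2\Lambda/|\mu(t)|$. Within the shell $2^i\le|\xi|<2^{i+1}$, this slab has $\nu$-measure at most
$$C2^{-i\alpha}\min\{1,(2^i|\mu(t)|)^{-1}\}\le C2^{-i\alpha}(2^i|\mu(t)|)^{-1/2}.$$
On the same shell, $\min\{2,C\tau_2|\xi|\}\le C(2^i\tau_2)^{1/2}$. Summing over $i\ge0$ and integrating in $t$ gives $O(\sqrt{\tau_2})$. ∎

### D. Recovery of the velocity

*Proof of the upper bound in Theorem 1.* Let $t_0=T-\lambda\tau$, with $\lambda$ a small constant. Choose $\mathcal C$ with $\mathbb P(y_{t_0}\notin\mathcal C)\le\eta/4$, and condition on $y_{t_0}=y\in\mathcal C$. By (8), outside an event of probability $C\lambda$,
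$$|y_t-\phi_{t-t_0}(y)|<\epsilon\qquad(t_0\le t\le T).\tag{14}$$
It suffices to find $\hat y=y+O_P(\epsilon)$, allowing a further failure probability $C\sqrt\lambda$ with $C$ independent of $\lambda$. We then choose $\lambda$ small and take $\hat x=R_T\,\phi_{\lambda\tau}(\hat y)R_T^T$. Estimators are set to zero wherever their formulas are undefined.

The block $u$ is constant along $\phi$. By (5) and (8), the corresponding block of $(z_{t_0+\lambda\tau_1}-z_{t_0})/(\lambda\tau_1)$ estimates it within $O_P(\epsilon_1)$. If $m=1$, then $v=0$ and $\phi$ is the identity, so this quotient estimates all of $y$.

Let $m\ge2$. Apply Lemma 2 with $\ell=\lambda\tau$ and $\Gamma_j(t)=\nabla X_j^a(\phi_t(y))$, and then Lemma 3, for each $a\in\mathcal A$. Outside probability $C\sqrt\lambda$, this estimates $X_j(y)$ within $O_P(\epsilon)$ for every $j\le m$ with $\epsilon_j\le\epsilon$. If $\epsilon=\epsilon_m$, then (2) gives $v$ and the proof is complete.

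Otherwise we still have $X_1$ and $X_2$, and Lemma 4 applies on a compact generic neighbourhood of $\mathcal C$. Divide $[t_0,T]$ into $M\asymp\epsilon^{-2}$ consecutive blocks of length $(2q+3)\tau_2$, discarding the remainder. Let $s_i$ be their starting times, and let $Y_i^r=\Psi_r(z^a(s_i+\cdot))$. With $\psi_i$ as in Lemma 3, put
$$\hat\vartheta=\Big(\frac1M\sum_iY_i^1\psi_i\psi_i^T\Big)^{-1}\frac1M\sum_iY_i^2\psi_i .$$

Let $\bar Y_i^r$ be the conditional expectation of $Y_i^r$ given the past of the whole system at $s_i$. Replacing $Y_i^r$ by $\bar Y_i^r$ changes both averages by $O_P(M^{-1/2})=O_P(\epsilon)$, since the differences are bounded martingale increments.

On (14), Taylor's formula gives $\Theta(y_{s_i})=\psi_i^T\vartheta+O(\epsilon)$, for a bounded vector $\vartheta$ whose first coordinate is $\Theta(y)$. By the Markov property and Lemma 4,
$$\bar Y_i^1\ge\tfrac14,\qquad \bar Y_i^2=\bar Y_i^1\,\psi_i^T\vartheta+O(\epsilon).$$
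The matrix $M^{-1}\sum_i\bar Y_i^1\psi_i\psi_i^T$ is thus bounded below, and $\hat\vartheta=\vartheta+O_P(\epsilon)$.

Since $S_a$ is bounded above and away from zero on $\mathcal C$, we obtain each $S_a(y)$ within $O_P(\epsilon)$. The matrices $aa^T$ span the symmetric matrices, so (3) gives $v^2$ to the same accuracy. The identity $X_{j+2}=v^2X_j$ then gives $X_1,\dots,X_m$, and (2) gives $v$. ∎

## VI. Stair functions and Brownian velocities

An isotropic compound Poisson process is a stair function with unknown change times. The next theorem covers both this case and the Brownian one.

**Theorem 2.** *In model (4), let $k\le n-2$, let $L$ be any isotropic Lévy process, and let $0<\eta<1$. If $L$ has no Brownian part, then $\mathcal E_\sigma(\eta)\to0$ as $\sigma\to0$. Otherwise $\inf_{\sigma>0}\mathcal E_\sigma(\eta)>0$.*

*Proof.* Suppose there is no Brownian part, and first take $\sigma=0$. Then $Hy$ is observed, as the right derivative of $z$. The sets $\{|H\xi|>\delta\}$ are symmetric and, by isotropy, increase to a set of full Lévy measure as $\delta\downarrow0$. By (5) and Itô's formula,
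$$X_j(y_t)-X_j(y_0)-\sum_{s\le t,\ |\Delta Hy_s|>\delta}\Delta X_j(y_s)\ \longrightarrow\ \int_0^tX_{j+1}(y_s)\,ds$$
in probability. Indeed, after localization, the omitted terms are controlled by $\int_{|H\xi|\le\delta}\min\{1,|\xi|^2\}\,d\nu\to0$, where $\nu$ is now the Lévy measure of $L$. By induction and right continuity, every path $X_j(y)$ is almost surely a measurable function of the observation. So is its value at $T$, where almost surely no jump occurs.

The law of $y_T$ is isotropic, and the points $y$ with $(y,E)$ not regular form a null cone. So almost surely either $y_T=0$, or $(y_T,E)$ is regular and $h_T\ne0$. By (2), $x_T$ is a measurable function of the noiseless path $GE$. Approximate this function in probability by a continuous one. By (6), $P\to GE$ uniformly in probability as $\sigma\to0$, which proves the first claim.

Now suppose $L$ has a Brownian part. By isotropy it is $sW$, with $s>0$ and $W$ standard in $\mathfrak g$. Since $k\le n-2$, there is a unit $e\in\mathfrak g$ with $eE=0$. Put
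$$D_t=\theta t\,G_teG_t^T,\qquad b_t=-Q_1D_t/\sigma .$$
Replacing $(W,w)$ by $(W+iD/s,\ w+i\int b\,dt)$ changes $x$ to $x+iD$ and leaves $P$ unchanged.

We have $|\dot D_t|\le C\theta(1+|x_t|)$. By (6), $D_tP_t=\theta t\,G_te(B_t-I)E$. In the Frobenius norm, $|Q_1D|\le\|DP\|$ and
$$\mathbb E\|B_t-I\|^2=2n\big(1-e^{-(n-1)\sigma^2t/2}\big)\le C\sigma^2t .$$
The energy $\int_0^T(|\dot D|^2/s^2+|b|^2)\,dt$ is therefore $\theta^2$ times a variable that does not depend on $\theta$ and is tight uniformly in $\sigma>0$.

Stop the perturbations when the accumulated energy reaches $\theta$. This happens before $T$ with probability at most some $\omega(\theta)$, where $\omega(\theta)\to0$ as $\theta\to0$, uniformly in $\sigma$. By the theorems of Girsanov and Pinsker, the $i$th stopped perturbation costs at most $i\sqrt\theta$ in total variation. Since $|D_T|=\theta T$, the averaging argument of Section IV-B gives, for every estimator and every $J$,
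$$\mathbb P\big(|\hat x-x_T|\le\theta T/3\big)\le 1/J+J\sqrt\theta+\omega(\theta).$$
Choosing $J$ large and then $\theta$ small makes the right side less than $1-\eta$. ∎

## VII. Conclusion

The motion of the vertical space makes the whole angular velocity accessible, as observed in [1], but the attainable accuracy depends on how the velocity fluctuates. For isotropic Lévy velocities and $k\le n-2$, a Brownian part is exactly what prevents the error from vanishing with the noise. For isotropic stable velocities with $\alpha<2$, the optimal order is $\sigma^\gamma$. It is attained by extracting successive drifts or by measuring the size of the jumps of $vh$, whichever is more accurate. Sharp constants, their dependence on the dimension, and anisotropic velocities are not treated here.
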